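# Proximal Splitting in $L^p$ and the Coarea Formula, with Applications to Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** Forward-backward methods for accretive operators are developed in Banach spaces, but are usually applied to convex minimization in Hilbert spaces. We determine which sublinear regularizers the $L^p$ theory admits. Let $g$ be a proper lower semicontinuous sublinear functional on the real $L^2$ space of a $\sigma$-finite measure. Its proximity operator is nonexpansive in $L^p$ for a single $p\in[1,\infty]\setminus\{2\}$ if and only if $g$ satisfies a signed coarea formula, and it is then nonexpansive in every $L^p$. For a finite measure and $1<p<\infty$, $p\ne2$, it suffices that nearest points of $\partial g(0)$ in $L^2$ are also nearest in $L^p$. Nonexpansiveness likewise passes from one exponent to all for the metric projection onto any closed convex set. Finally, we consider unregularized Gaussian deblurring on $\mathbb R^d$, $d\ge2$. The viscosity method of Kitkuan and Kumam, started at $0$ with a scalar contraction, vanishing viscosity weights and steps bounded above and away from zero, has unbounded iterates for a generic image in $L^p$, $1<p<\infty$, $p\ne2$.

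**MSC:** 47H06; 47H09; 46E30; 94A08

**Keywords:** accretive operator; proximity operator; forward-backward algorithm; coarea formula; image restoration

## 1. Introduction

In image restoration one observes $b=Rx+v$, where $x$ is the unknown image, $R$ is a linear, spatially invariant blur and $v$ is noise. The image is commonly recovered from
$$\min_x\ \tfrac12\|Rx-b\|_2^2+g(x). \tag{1.1}$$
Most regularizers $g$ in use are sublinear. Examples are $\|Wx\|_1$ for a linear transform $W$, the total variation [2], group norms and norms of higher derivatives.

Problem (1.1) is the inclusion $0\in Ax+Bx$ with $A=\partial g$ and $Bx=R^*(Rx-b)$. It can be solved by the forward-backward method [3],
$$x_{n+1}=J^A_{r_n}(x_n-r_nBx_n),\qquad J_r^A=(Id+rA)^{-1}, \tag{1.2}$$
in which $J_r^{\partial g}=\operatorname{prox}_{rg}$ is the proximity operator.

In 2012, López et al. [4] studied (1.2) for accretive operators in Banach spaces. Shehu and Cai [5] added a viscosity term. Kitkuan and Kumam [1] then proposed, for a contraction $G$,
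$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nJ^A_{r_n}(x_n-r_nBx_n),\\ x_{n+1}=\alpha_nG(x_n)+(1-\alpha_n)J^A_{r_n}(y_n-r_nBy_n).\end{cases} \tag{1.3}$$
They stated a strong convergence theorem in uniformly convex and uniformly smooth spaces, which include $L^p$ for $1<p<\infty$. For convex minimization and image restoration, however, they returned to Hilbert space. Indeed, the operator $\partial g$, formed with the $L^2$ pairing, is always monotone but need not be accretive in $L^p$. This leaves a basic question.

*For which regularizers $g$ is $\operatorname{prox}_g$ nonexpansive in some $L^p$ with $p\neq2$?*

A sufficient condition is classical. Bénilan and Crandall [6] gave a criterion for $\partial g$ to be accretive in all $L^p$ at once. The total variation meets it, as do functionals with a generalized coarea formula; see [7, 8] for this class.

In the converse direction, Andô [9] described the contractive linear projections of $L^p$. Davis and Enflo [10] studied the nonexpansive retracts of finite-dimensional $\ell_p$. Kruglyak and Setterqvist [11] considered compact convex subsets of $\mathbb R^n$ whose nearest points can be chosen simultaneously for all symmetric norms. They showed that these are the polytopes with edge directions $e_i$ and $e_i\pm e_j$.

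In this paper we prove that, for lower semicontinuous sublinear $g$, the coarea structure is necessary. Nonexpansiveness for one exponent $p\ne2$ is equivalent to
$$g(u)=\int_0^\infty g\big(\mathbf 1_{\{u>t\}}-\mathbf 1_{\{u<-t\}}\big)\,dt\qquad\text{for all }u\in L^2 \tag{1.4}$$
(Theorem 3.1). We assume no finite dimension, polyhedrality, locality or order preservation. To our knowledge this converse is new. Theorems 3.2 and 3.3 treat convex constraints and general maximal monotone operators. Section 4 identifies the standard regularizers that satisfy (1.4). Section 5 turns to the blur. There we use Fefferman's theorem on the ball multiplier [12] to show that (1.3) can diverge in $L^p$ for Gaussian deblurring.

## 2. Preliminaries

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and let $H=L^2(\mu)$, with real scalars. The norms $\|\cdot\|_p$ may take the value $+\infty$. We write $u^{\langle a\rangle}=\operatorname{sgn}(u)|u|^a$.

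For a nonempty closed convex set $C\subset H$, let $P_C$ be the metric projection of $H$ onto $C$. For $w\in C$, let $T_C(w)$ be the closure of $\bigcup_{t>0}t(C-w)$. Its polar cone $N_C(w)=T_C(w)^\circ$ is the normal cone.

**Definition 2.1.** Let $1\le p\le\infty$. A mapping $S:H\to H$ is *$p$-nonexpansive* if $\|Sf-Sf'\|_p\le\|f-f'\|_p$ for all $f,f'\in H$.

By Fatou's lemma,
$$h_n\to h\text{ in }H\quad\Longrightarrow\quad\|h\|_p\le\liminf_n\|h_n\|_p. \tag{2.1}$$
So pointwise limits of $p$-nonexpansive mappings are $p$-nonexpansive. The property is also preserved on passing from $S$ to $f\mapsto t^{-1}(S(a+tf)-a')$, where $t>0$ and $a,a'\in H$.

A *simple* function has finitely many values and a support of finite measure. If $S$ is continuous, it suffices to check Definition 2.1 on simple functions. To see this, approximate $f'$ and $f-f'$ in $H$ by simple functions, the latter dominated by $|f-f'|$, and use (2.1). In particular, if $\operatorname{prox}_g$ agrees on simple functions with a resolvent of an accretive operator in $L^p$, then it is $p$-nonexpansive.

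A *step space* is the span of the indicators of finitely many disjoint sets of finite positive measure. If $s_1,\dots,s_m$ are disjointly supported nonzero simple functions with values in $\{0,\pm1\}$, the orthogonal projection onto their span is
$$h\mapsto\sum_i\frac{\langle h,s_i\rangle}{\|s_i\|_2^2}\,s_i. \tag{2.2}$$
By Hölder's inequality it is $p$-nonexpansive for every $p$.

A *sublinear functional* will mean a proper, lower semicontinuous, convex and positively homogeneous $g:H\to(-\infty,\infty]$. Such a $g$ is the support function of $C=\partial g(0)$, and
$$\partial g(u)=\{w\in C:\langle w,u\rangle=g(u)\},\qquad \operatorname{prox}_g=Id-P_C,\qquad \operatorname{prox}_{rg}f=r\operatorname{prox}_g(f/r).$$
For $w\in C$ we have $(\partial g)^{-1}w=N_C(w)$, a closed convex cone.

Let $\mathcal N$ be the set of odd, nondecreasing, $1$-Lipschitz functions $\varphi:\mathbb R\to\mathbb R$. If $\varphi\in\mathcal N$, then $\mathrm{id}-\varphi\in\mathcal N$. For $t,\varepsilon>0$ put
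$$\tau_{t,\varepsilon}(s)=\operatorname{sgn}(s)\min\{(|s|-t)_+,\varepsilon\},\qquad u^{[t]}=\mathbf 1_{\{u>t\}}-\mathbf 1_{\{u<-t\}}.$$
Then $\tau_{t,\varepsilon}\in\mathcal N$, and $\varepsilon^{-1}\tau_{t,\varepsilon}(u)\to u^{[t]}$ in $H$ as $\varepsilon\downarrow0$.

**Definition 2.2.** A sublinear functional satisfies the *signed coarea formula* if (1.4) holds, that is, if $g(u)=\int_0^\infty g(u^{[t]})\,dt$ for all $u\in H$.

For $w\in H$ and $\varphi\in\mathcal N$, Fubini's theorem gives $\langle w,\varphi(u)\rangle=\int_0^\infty\varphi'(t)\langle w,u^{[t]}\rangle\,dt$, with absolute convergence. The function $t\mapsto g(u^{[t]})$ is Borel and dominates $\langle w,u^{[t]}\rangle$ for each $w\in C$. So the integral in (1.4) is well defined. Taking the supremum over $w\in C$, we obtain for every sublinear functional
$$g(\varphi(u))\le\int_0^\infty\varphi'(t)\,g(u^{[t]})\,dt. \tag{2.3}$$

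We use the following standard facts.

**Lemma 2.3.** [13]

(i) *If $K$ is a closed convex cone, then $f=P_Kf+P_{K^\circ}f$, and the two terms are orthogonal.*

(ii) *If $w\in C$, then $P_{t(C-w)}f\to P_{T_C(w)}f$ as $t\to\infty$.*

(iii) *Let $A$ be maximal monotone, $u\in\operatorname{dom}A$ and $w\in\operatorname{ran}A$. Then, strongly in $H$,*
$$\lim_{r\downarrow0}J_r^Af=P_{\overline{\operatorname{dom}A}}f,\qquad \lim_{r\to\infty}J^A_r(f+rw)=P_{A^{-1}w}f,\qquad \lim_{r\downarrow0}\frac{J_r^A(u+rf)-u}{r}=f-P_{Au}f.$$

The last limit is the convergence of the Yosida approximation of $A-f$ to its minimal section. The next lemma is a form of nonlinear interpolation (cf. [14]).

**Lemma 2.4.** *If $S$ is $2$-nonexpansive and $p$-nonexpansive, then it is $q$-nonexpansive for every $q$ between $2$ and $p$.*

*Proof.* Let $V$ be a step space and $E_V$ the orthogonal projection onto it. By (2.2), the mapping $E_VS:V\to V$ is nonexpansive in $L^2$ and in $L^p$. It is differentiable almost everywhere, and its derivatives are contractions in both norms. By the Riesz–Thorin theorem they are contractions in $L^q$. (Complexification does not change the norm of an operator on $L^p$.) Hence $\|E_V(Sf-Sf')\|_q\le\|f-f'\|_q$ for $f,f'\in V$. Enlarging $V$ and using (2.1) proves the claim for simple functions, which suffices. ∎

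For $y\in H$ define
$$M(y)=\{\chi(y)\in H:\ \chi\text{ is an odd Borel function}\}.$$
This is a closed subspace. It contains $y$ and is invariant under every $\varphi\in\mathcal N$. The functions $\operatorname{sgn}(y)\mathbf 1_{\{|y|\in D\}}$, with $D$ Borel and relatively compact in $(0,\infty)$, span a dense subspace of it. This gives the following criterion.

**Remark 2.5.** Let $y,z\in H$ and $a>0$, with $zy^{\langle a\rangle}\in L^1$. If the image of the signed measure $zy^{\langle a\rangle}\mu$ under $|y|$ is zero, then $z\perp M(y)$.

**Lemma 2.6.** *Let $K\subset H$ be a closed convex cone such that $f-P_Kf\perp M(P_Kf)$ for every $f\in L^1\cap L^\infty$. Then $\varphi(K)\subset K$ for every $\varphi\in\mathcal N$.*

*Proof.* Let $u\in K$. Since $\varphi(\tau_{1/n,n}(u))\to\varphi(u)$ in $H$, we may assume that $\varphi$ is bounded and vanishes near $0$. Then $f=\varphi(u)\in L^1\cap L^\infty$. Put $y=P_Kf$ and $z=f-y\in K^\circ$. Let $v$ be the orthogonal projection of $u$ onto $M(y)$.

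The vectors $v$, $y$ and $\varphi(v)$ lie in $M(y)$, while $z$ and $u-v$ are orthogonal to $M(y)$. Therefore
$$0\ge\langle z,u\rangle=\langle z,u-v\rangle=\langle\varphi(u)-\varphi(v),u-v\rangle\ge\|\varphi(u)-\varphi(v)\|_2^2.$$
Thus $f=\varphi(v)\in M(y)$. It follows that $z\in M(y)\cap M(y)^\perp$, so $f=y\in K$. ∎

## 3. Characterization of nonexpansive proximity operators

We now state the main result.

**Theorem 3.1.** *Let $g$ be a sublinear functional on $H=L^2(\mu)$ and let $C=\partial g(0)$. The following conditions are equivalent.*

(i) *$\operatorname{prox}_g$ is $p$-nonexpansive for some $p\in[1,\infty]$, $p\neq2$.*

(ii) *$\partial g(u)\subset\partial g(\varphi(u))$ for all $u\in H$ and $\varphi\in\mathcal N$.*

(iii) *$g(u)=g(\varphi(u))+g(u-\varphi(u))$ for all $u\in H$ and $\varphi\in\mathcal N$.*

(iv) *$g$ satisfies the signed coarea formula.*

(v) *$\operatorname{prox}_{rg}$ is $p$-nonexpansive for all $r>0$ and all $p\in[1,\infty]$.*

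*If $\mu$ is finite, they are also equivalent to the following condition.*

(vi) *For some $p\in(1,\infty)$, $p\ne2$,*
$$\|f-P_Cf\|_p\le\|f-w\|_p\qquad\text{for all }f\in H,\ w\in C. \tag{3.1}$$

*Proof.* Subtracting $\langle w_0,\cdot\rangle$ from $g$, with $w_0\in C$, affects none of the conditions. So we assume $g\ge0$. Clearly (v) implies (i).

**Step 1.** *If $K$ is a closed convex cone and $P_K$ is $p$-nonexpansive for some $p\ne2$, then $\varphi(K)\subset K$ for all $\varphi\in\mathcal N$.*

Let $f\in L^1\cap L^\infty$, $y=P_Kf$ and $z=f-y$. Let $I$ be the open interval between $2$ and $p$. By Lemma 2.4, $P_K$ is $q$-nonexpansive for $q\in I$. Since $P_K0=0$, both $y$ and $z$ belong to $L^q$.

For $\lambda\ge0$ we have $\lambda z\in K^\circ$, so $P_K(\lambda z)=0$. Hence
$$\|y\|_q=\|P_Kf-P_K(\lambda z)\|_q\le\|y+(1-\lambda)z\|_q.$$
The right-hand side is therefore minimal at $\lambda=1$. Differentiating its $q$-th power there, we get
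$$\int z\,y^{\langle q-1\rangle}\,d\mu=0\qquad\text{for all }q\in I. \tag{3.2}$$

Fix $q_0\in I$. Let $\nu$ be the image under $\log|y|$ of the finite signed measure $zy^{\langle q_0-1\rangle}\mu$ on $\{y\neq0\}$. By (3.2), $\int e^{sx}\,d\nu(x)$ converges absolutely and vanishes for all real $s$ near $0$. This function is analytic in a vertical strip, so it vanishes on the imaginary axis. Uniqueness of the Fourier transform gives $\nu=0$. By Remark 2.5, $z\perp M(y)$, and Lemma 2.6 applies.

**Step 2.** *(i) implies (ii).*

By homogeneity, every $\operatorname{prox}_{rg}$ is $p$-nonexpansive. Let $w\in\partial g(u)$ and $K=(\partial g)^{-1}w$. By Lemma 2.3(iii), $P_K$ is the pointwise limit of $f\mapsto\operatorname{prox}_{rg}(f+rw)$ as $r\to\infty$. So $P_K$ is $p$-nonexpansive, and Step 1 gives $\varphi(u)\in K$.

**Step 3.** *(ii), (iii) and (iv) are equivalent.*

Assume (ii), and suppose first that there is $w\in\partial g(u)$. The closed cone $(\partial g)^{-1}w$ contains each $\varepsilon^{-1}\tau_{t,\varepsilon}(u)$, hence also $u^{[t]}$. Therefore
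$$\int_0^\infty g(u^{[t]})\,dt=\int_0^\infty\langle w,u^{[t]}\rangle\,dt=\langle w,u\rangle=g(u).$$

Now let $g(u)<\infty$ and $u_n=\operatorname{prox}_{g/n}u$. Then $\partial g(u_n)\ne\varnothing$ and $g(u_n)+\frac n2\|u_n-u\|_2^2\le g(u)$. So $u_n\to u$ in $H$. It follows that $u_n^{[t]}\to u^{[t]}$ in $H$ whenever $\mu\{|u|=t\}=0$, which holds for all but countably many $t>0$. Lower semicontinuity and Fatou's lemma give
$$\int_0^\infty g(u^{[t]})\,dt\le\liminf_n g(u_n)\le g(u).$$
The reverse inequality holds for every $u$ by (2.3). This proves (iv).

Assume (iv). Adding (2.3) for $\varphi$ and for $\mathrm{id}-\varphi$ gives $g(\varphi(u))+g(u-\varphi(u))\le g(u)$. Subadditivity gives the reverse inequality, so (iii) holds.

Assume (iii), and let $w\in\partial g(u)$. The inequalities $\langle w,\varphi(u)\rangle\le g(\varphi(u))$ and $\langle w,u-\varphi(u)\rangle\le g(u-\varphi(u))$ add up to an equality. So both are equalities, and (ii) holds.

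**Step 4.** *(iv) implies (v).*

Since $rg$ also satisfies (iv), we may take $r=1$. For a step space $V$, let $S_Vf$ be the minimizer over $V$ of
$$\mathcal E_f=g+\tfrac12\|\cdot-f\|_2^2.$$
The mapping $S_V$ is a proximity operator, so it is continuous.

The space $V$ is the union of finitely many *cells*
$$\Sigma=\Big\{\sum_{i=1}^m t_is_i:\ t_1>\dots>t_m>0\Big\},$$
where $m\ge0$ and the $s_i\in V$ are nonzero, disjointly supported and take values in $\{0,\pm1\}$. Each cell is open in its span. By (iv), with $t_{m+1}=0$,
$$g\Big(\sum_i t_is_i\Big)=\sum_i(t_i-t_{i+1})\,g(s_1+\dots+s_i).$$
So on $\Sigma$, either $g\equiv+\infty$, or $g=\langle c_\Sigma,\cdot\rangle$ for some $c_\Sigma\in\operatorname{span}\Sigma$. If $S_Vf\in\Sigma$, first-order optimality within $\operatorname{span}\Sigma$ gives
$$S_Vf=\Pi_\Sigma f-c_\Sigma,$$
where $\Pi_\Sigma$ is the projection (2.2).

Along a segment $[f',f]$, the mapping $S_V$ is thus a continuous selection from finitely many affine functions of one real variable. Two distinct such functions agree at no more than one point. Hence the segment splits into finitely many pieces, on each of which $S_V$ equals one of them. Every $\Pi_\Sigma$ is $p$-nonexpansive, so summing over the pieces shows that $S_V$ is $p$-nonexpansive.

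It remains to pass to the limit. Let $y=\operatorname{prox}_gf$. For $2\le i\le n^2$, choose $t_i\in(\frac{i-1}n,\frac in)$ such that $g(y^{[t_i]})$ is at most the mean of $g(y^{[t]})$ over this interval. The simple function
$$y_n=\frac1n\sum_{i=2}^{n^2}y^{[t_i]}$$
satisfies $g(y_n)\le g(y)$ and $|y_n|\le|y|$, and $y_n\to y$ pointwise, hence in $H$. If $V_n$ is a step space containing $y_n$, strong convexity gives
$$\tfrac12\|S_{V_n}f-y\|_2^2\le\mathcal E_f(S_{V_n}f)-\mathcal E_f(y)\le\mathcal E_f(y_n)-\mathcal E_f(y)\to0.$$
Given $f$ and $f'$, choose $V_n$ to contain the approximants for both. Then (2.1) yields (v).

**Step 5.** *If $\mu$ is finite, then (v) implies (vi), and (vi) implies (ii).*

The first implication holds because $\operatorname{prox}_gf=f-P_Cf$ and $\operatorname{prox}_gw=0$ for $w\in C$. Assume (vi), and put
$$s=\min\{p-1,\ 1/(p-1)\}\in(0,1).$$
Since $\mu$ is finite, $u\mapsto u^{\langle s\rangle}$ maps $H$ into $H$.

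We claim that if a closed convex set $D$ satisfies (3.1) in place of $C$, then
$$u\in N_D(w)\quad\Longrightarrow\quad u^{\langle s\rangle}\in N_D(w). \tag{3.3}$$

Suppose $p<2$. Since $P_D(w+u)=w$, we have $\|u\|_p\le\|u-t(w'-w)\|_p$ for $w'\in D$ and $0\le t\le1$. Differentiation at $t=0$ gives $\langle u^{\langle p-1\rangle},w'-w\rangle\le0$, as required.

Suppose $p>2$. Put $v=u^{\langle s\rangle}\in L^p$ and $h=P_D(w+v)-w$. By (3.1), $\|v-h\|_p\le\|v\|_p$, so $h\in L^p$. Also $\langle v^{\langle p-1\rangle},h\rangle=\langle u,h\rangle\le0$. Strict convexity of $\|\cdot\|_p^p$ forces $h=0$, which means that $v\in N_D(w)$. This proves (3.3).

Fix $w\in C$, and let $T=T_C(w)$ and $K=N_C(w)$. The sets $D_t=t(C-w)$ satisfy (3.1). So does $T$. Indeed, for $z\in T$ put $z_t=P_{D_t}z$ and $f_t=f+z_t-z$. Then $\|f_t-P_{D_t}f_t\|_p\le\|f-z\|_p$, and we let $t\to\infty$, using Lemma 2.3(ii) and (2.1).

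Now let $f\in H$, $y=P_Kf$ and $z=f-y=P_Tf$. Then $y$ belongs to the convex cone $N_T(z)=K\cap z^\perp$. Applying (3.3) twice, we find that $(y^{\langle s\rangle}+ty)^{\langle s\rangle}\perp z$ for all $t>0$. Let $\nu$ be the image under $|y|^{s-1}$ of the finite signed measure $zy^{\langle s\rangle}\mu$ on $\{y\ne0\}$. The orthogonality reads $\int(\sigma+t)^s\,d\nu(\sigma)=0$. Differentiating in $t$ gives
$$0=\int(\sigma+t)^{s-1}d\nu(\sigma)=\frac1{\Gamma(1-s)}\int_0^\infty e^{-tx}x^{-s}\Big(\int e^{-\sigma x}d\nu(\sigma)\Big)dx$$
for all $t>0$. Uniqueness of the Laplace transform, used twice, gives $\nu=0$. (A similar device appears in the equimeasurability theorem [15].) By Remark 2.5 and Lemma 2.6, $\varphi(K)\subset K$. Since $K=(\partial g)^{-1}w$ and $w\in C$ was arbitrary, (ii) follows. ∎

The same phenomenon occurs for constraints, with no homogeneity assumption. Condition (ii) below is a signed form of the criterion in [6].

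**Theorem 3.2.** *For a nonempty closed convex set $C\subset H$, the following conditions are equivalent.*

(i) *$P_C$ is $p$-nonexpansive for some $p\in[1,\infty]$, $p\ne2$.*

(ii) *$u+\varphi(v-u)\in C$ for all $u,v\in C$ and $\varphi\in\mathcal N$.*

(iii) *$P_C$ is $p$-nonexpansive for all $p\in[1,\infty]$.*

*Proof.* Consider the property
$$\langle z,\varphi(v-y)\rangle\le0\qquad\text{for all }y,v\in C,\ z\in N_C(y),\ \varphi\in\mathcal N. \tag{3.4}$$
It is immediate from (ii). It also follows from (i). Indeed, by Lemma 2.3(ii) the projection onto $T_C(y)$ is $p$-nonexpansive, so Step 1 above gives $\varphi(v-y)\in T_C(y)$. Since (iii) implies (i), it remains to deduce (ii) and (iii) from (3.4). By scaling, (3.4) holds for every odd nondecreasing Lipschitz function $\varphi$.

To prove (iii), put $h=P_Cf-P_Cf'$. Two applications of (3.4) give $\langle f-f'-h,\varphi(h)\rangle\ge0$. If $\Phi$ is the primitive of $\varphi$ that vanishes at $0$, convexity gives
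$$\int\Phi(h)\,d\mu\le\int\Phi(f-f')\,d\mu.$$
For $p<\infty$, let $\Phi$ run through the Moreau envelopes of $|\cdot|^p$, which increase to $|\cdot|^p$. For $p=\infty$, take $\Phi=(|\cdot|-\|f-f'\|_\infty)_+^2$ when this norm is finite.

To prove (ii), we may assume by approximation that the slopes of $\varphi$ lie in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. Put $\psi=\mathrm{id}-\varphi$. Then $\varphi^{-1}$ and $\psi^{-1}$ are odd and Lipschitz, with slopes at least $1$. Let $h=v-u$, $f=u+\varphi(h)$, $y=P_Cf$ and $z=f-y$. Since $u-y=z-\varphi(h)$ and $v-y=z+\psi(h)$, we have pointwise
$$z\,\varphi^{-1}(u-y)\ge z^2-zh,\qquad z\,\psi^{-1}(v-y)\ge z^2+zh.$$
Adding, integrating and using (3.4), we get $2\|z\|_2^2\le0$. Hence $f\in C$. ∎

These results also restrict the kinks and the solution sets of an arbitrary convex problem.

**Theorem 3.3.** *Let $A$ be maximal monotone on $H$, for example the subdifferential of a proper lower semicontinuous convex function. Suppose that, for one $p\in[1,\infty]\setminus\{2\}$, all resolvents $J_r^A$ are $p$-nonexpansive. Then:*

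(i) *for every $u\in\operatorname{dom}A$, the support function of $Au$ satisfies the signed coarea formula;*

(ii) *$\overline{\operatorname{dom}A}$ and every nonempty set $A^{-1}w$ satisfy the conditions of Theorem 3.2.*

*Proof.* By Lemma 2.3(iii), the mappings $Id-P_{Au}$, $P_{\overline{\operatorname{dom}A}}$ and $P_{A^{-1}w}$ are $p$-nonexpansive. The first is the proximity operator of the support function of $Au$. Apply Theorems 3.1 and 3.2. ∎

## 4. Examples

In this section, a sublinear functional is called *admissible* if it satisfies the equivalent conditions of Theorem 3.1.

**Example 4.1** (Pixel grids). Let $H=\mathbb R^n$ with counting measure, and let $g(x)=\sum_{i=1}^m\|W_ix\|_2$ for nonzero matrices $W_i$. *Then $g$ is admissible if and only if every summand is a multiple of some $|x_a|$, $|x_a-x_b|$ or $|x_a+x_b|$.*

The hyperplanes $x_a=0$ and $x_a=\pm x_b$ cut $\mathbb R^n$ into chambers. The coarea formula holds exactly when $g$ is linear on each closed chamber, which is true for the listed summands.

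Conversely, if $g$ is linear on an open chamber, each convex summand is affine there. This forces $W_i$ to have rank one. The hyperplane $\ker W_i$ then meets no open chamber, so it is one of the listed hyperplanes.

Thus $\|Wx\|_1$ is admissible precisely when it is a weighted total variation on a signed graph plus a weighted $\ell_1$ norm. Second differences, any transform having a row with three nonzero entries, and the usual isotropic discretization of the two-dimensional total variation are excluded, for every $p\ne2$.

**Example 4.2** (Differential regularizers). Let $g$ be a sublinear functional on $L^2(\mathbb R^d)$ such that
$$g(u)=\int\rho(u,\nabla u,\dots,\nabla^mu)\,dx\qquad\text{for }u\in C_c^\infty(\mathbb R^d),$$
where $m\ge1$ and $\rho$ is a seminorm on the space of $m$-jets. *If $g$ is admissible, then*
$$\rho(s,\xi,\dots)=\lambda|s|+\phi(\xi)$$
*for some $\lambda\ge0$ and some seminorm $\phi$ on $\mathbb R^d$.*

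Suppose $m\ge2$. Let $\varphi_\varepsilon(s)=\frac12(s+\varepsilon\sin(s/\varepsilon))\in\mathcal N$. Choose $u\in C_c^\infty$ that is affine, with gradient $\xi\ne0$, on a ball $U$. Theorem 3.1(iii) gives $g(\varphi_\varepsilon(u))\le g(u)$. Hence
$$\varepsilon^{m-1}g(u)\ge\tfrac12\,\rho(0,\dots,0,\xi^{\otimes m})\int_U|\sin^{(m)}(u/\varepsilon)|\,dx-O(\varepsilon).$$
The integral tends to $2|U|/\pi$, so $\rho(0,\dots,0,\xi^{\otimes m})=0$. The tensors $\xi^{\otimes m}$ span the symmetric $m$-tensors, so $\rho$ does not depend on $\nabla^mu$. By induction we may take $m=1$.

For smooth $\varphi\in\mathcal N$, Theorem 3.1(iii) now forces pointwise equality in the triangle inequality:
$$\rho(s,\xi)=\rho\big(\varphi(s),\varphi'(s)\xi\big)+\rho\big(s-\varphi(s),(1-\varphi'(s))\xi\big).$$
For $s\neq0$, choose $\varphi$ with $\varphi'(s)=0$ and $\varphi(s)$ arbitrarily close to $s$. This gives $\rho(s,\xi)=\rho(s,0)+\rho(0,\xi)$, as claimed.

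The total variation itself is admissible. Indeed, $g(u^{[t]})\le\operatorname{Per}\{u>t\}+\operatorname{Per}\{u<-t\}$, and the classical coarea formula and (2.3) give (1.4).

**Example 4.3** (Sublinearity is needed). On $\mathbb R^2$, let $g(x)=\frac12\langle Qx,x\rangle$ with $Q=\begin{pmatrix}1&2\\2&5\end{pmatrix}$. Since $Q$ is positive definite, compactness gives $\langle Qx,x^{\langle p-1\rangle}\rangle>0$ on the unit circle for all $p$ near $2$. For these $p$, every $\operatorname{prox}_{rg}=(Id+rQ)^{-1}$ is $p$-nonexpansive. But its first row is $(1-r,-2r)+O(r^2)$, so it is not $\infty$-nonexpansive for small $r$.

## 5. Application

### 5.1. Application to the convex minimization problem

In the presence of a blur, even an admissible regularizer does not make (1.1) accretive in $L^p$. The obstruction is the known conflict between compactness and accretivity in nonatomic $L^p$; compare [16, 17].

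**Theorem 5.1.** *Let $R$ be convolution with a nonzero kernel in $L^1(\mathbb R^d)$, and let $b\in L^2(\mathbb R^d)$. Let $g\ge0$ be a sublinear functional with dense domain, and let $F$ be the objective in (1.1). For each $p\in[1,\infty]\setminus\{2\}$, there is $r>0$ such that $\operatorname{prox}_{rF}$ is not $p$-nonexpansive.*

*Proof.* Suppose the contrary. The point $x_t=t^{-1}\operatorname{prox}_{rF}(tf)$ minimizes
$$\tfrac12\|x-f\|_2^2+\tfrac r2\|Rx-b/t\|_2^2+\tfrac rt\,g(x).$$
Comparison with points of the dense set $\operatorname{dom}g$ shows that, as $t\to\infty$, $x_t$ is a minimizing family for $\frac12\|x-f\|_2^2+\frac r2\|Rx\|_2^2$. Hence $x_t\to(Id+rR^*R)^{-1}f$.

Fix $q$ strictly between $2$ and $p$. By (2.1) and Lemma 2.4, $\|v\|_q\le\|v+rR^*Rv\|_q$ for all $r>0$. Differentiation at $r=0$ gives
$$\langle Rv,Rv^{\langle q-1\rangle}\rangle\ge0\qquad\text{for all simple }v. \tag{5.1}$$

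Choose $a$ strictly between $1/3$ and $1/(2^{q-1}+1)$. Let $\theta$ be $1$-periodic, equal to $2$ on $[0,a)$ and to $-1$ on $[a,1)$. The means $c$ of $\theta$ and $c'$ of $\theta^{\langle q-1\rangle}$ have opposite signs.

For a cube $U$, put $v_n(x)=\mathbf 1_U(x)\theta(nx_1)$. Then $v_n\rightharpoonup c\mathbf 1_U$ and $v_n^{\langle q-1\rangle}\rightharpoonup c'\mathbf 1_U$. The operator $R$ is compact on functions supported in $U$. So the left side of (5.1) tends to $cc'\|R\mathbf 1_U\|_2^2$. This is negative, because the Fourier transform of $\mathbf 1_U$ is nonzero almost everywhere. We have reached a contradiction. ∎

### 5.2. Application to image restoration problems

For Gaussian blur, the iteration itself diverges in $L^p$. Let $\widehat{Rx}(\xi)=e^{-|\xi|^2/2}\hat x(\xi)$, so that $R=R^*$ is bounded on every $L^p(\mathbb R^d)$. Take $A=0$ and $Bx=R^*(Rx-b)$, with exact data $b=Rx^\dagger$.

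**Theorem 5.2.** *Let $d\ge2$, $1<p<\infty$ and $p\ne2$. In (1.3), let $x_1=0$ and $G(x)=\kappa x$ with $0\le\kappa<1$. Assume that*

(i) *$\alpha_n,\beta_n\in[0,1]$ and $\alpha_n\to0$;*

(ii) *$0<r_-\le r_n\le r_+<\infty$ for all $n$.*

*Then $\sup_n\|x_n\|_p=\infty$ for all $x^\dagger$ in a dense $G_\delta$ subset of $L^p(\mathbb R^d)$.*

The case $\alpha_n=\beta_n=0$ is the plain method (1.2). The choice $\kappa=1/8$, $\beta_n=0.1$, $\alpha_n=1/(10n+1)$ made in [1] is also covered.

*Proof.* **Step 1.** *We estimate the filter.*

We have $x_n=m_n(R^*R)x^\dagger$, where the polynomials $m_n$ are given by $m_1=0$ and
$$m_{n+1}=\big(1-(1-\kappa)\alpha_n\big)m_n+c_n(1-m_n),$$
$$c_n(\lambda)=(1-\alpha_n)\big[1-(1-r_n\lambda)(1-\beta_nr_n\lambda)\big].$$
Let $0<\lambda\le1/r_+$. Then $0\le m_n\le1$ and $(1-\alpha_n)r_-\lambda\le c_n\le2r_+\lambda$.

Let $I$ be an interval of integers ending at $n$, and put $\alpha(I)=\sum_{i\in I}\alpha_i$. Iterating the recursion over $I$ gives
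$$m_{n+1}(\lambda)\le2r_+\lambda|I|+e^{-(1-\kappa)\alpha(I)}. \tag{5.2}$$
If $\alpha_i\le\frac12$ on $I$, it also gives
$$1-m_{n+1}(\lambda)\le e^{-r_-\lambda|I|/2}+\alpha(I). \tag{5.3}$$

**Step 2.** *There are integers $n_j,N_j,N_j'$, with $N_j\to\infty$ and $\log N_j'/\log N_j\to1$, such that*
$$m_{n_j+1}(\lambda)\le4r_+\lambda N_j+o(1),\qquad 1-m_{n_j+1}(\lambda)\le e^{-r_-\lambda N_j'/2}+o(1), \tag{5.4}$$
*uniformly for $0<\lambda\le1/r_+$.*

If $\sum\alpha_n<\infty$, take $n_j=N_j=2j$ and $N_j'=j$. Use (5.3) and the bound $m_{n+1}\le2r_+\lambda n$.

Suppose $\sum\alpha_n=\infty$. For large $j$, choose $n_0$ such that $\alpha_i\le e^{-j}$ for $i>n_0$. Let $I\subset(n_0,\infty)$ be a shortest interval with $\alpha(I)\ge j$, and put $N_j=|I|$. Then $N_j\ge e^j$.

By minimality, the $N_j-1$ indices following $I$ have total weight less than $j$. They contain $j^2$ disjoint intervals of length $N_j'=\lfloor(N_j-1)/j^2\rfloor$. One of these, $I'$, has $\alpha(I')<1/j$. Let $n_j$ be its last index. Applying (5.2) to the interval from the start of $I$ to $n_j$, and (5.3) to $I'$, gives (5.4).

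**Step 3.** *We pass to the ball multiplier.*

Suppose that the operators $m_n(R^*R)$ are uniformly bounded on $L^p$. Their symbols are $m_n(e^{-|\xi|^2})$, and dilation preserves multiplier norms. So the functions
$$\xi\mapsto m_{n_j+1}\big(N_j^{-|\xi|^2}\big)$$
are uniformly bounded $L^p$ multipliers, and in particular are uniformly bounded functions. By (5.4), they tend to $1$ for $0<|\xi|<1$ and to $0$ for $|\xi|>1$.

Dominated convergence and (2.1) show that the indicator of the unit ball is an $L^p$ multiplier. Fefferman [12] proved that this is false for $d\ge2$ and $p\ne2$. Hence $\sup_n\|m_n(R^*R)\|_{L^p\to L^p}=\infty$, and the Banach–Steinhaus theorem completes the proof. ∎

## 6. Conclusion

For a lower semicontinuous sublinear regularizer, the backward step is nonexpansive in one $L^p$ with $p\ne2$ exactly when the signed coarea formula holds, and it is then nonexpansive in all of them. For general convex functionals, Theorem 3.3 gives necessary conditions, and Example 4.3 shows that the full equivalence fails. Theorem 5.2 shows that the Hilbert space convergence of (1.3) for Gaussian deblurring does not extend to $L^p$. That theorem concerns $g=0$. We have not determined which regularizers restore convergence in $L^p$ in the presence of a blur.
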